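# Error Bounds for Spline Smoothing of Arbitrarily High Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case mean square error in approximating the $j$th derivative of a function with $k>j$ square integrable derivatives by the $2m$th order smoothing spline is determined for equally spaced samples, either exact or subject to uncorrelated noise. The upper and lower bounds have the same form. They hold for all $k\le m\le n$, where $n+1$ is the sample size, and for every smoothing parameter, and their constants, one of which occurs in an exponent, depend only on $k$. At a fixed noise level the optimal rate for the function itself can be attained exactly when $m=O(n^{1/(2k+1)})$, while the optimal rate for a derivative requires that $m$ stay bounded. The bounds also locate the onset of a Runge phenomenon, whose exact exponent is found in a range which includes high order interpolation: if $m\to\infty$ and $m=o(n)$, natural spline interpolation has worst case $L_2$ error $n^{j-k}e^{m+o(m)}$.

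## 1. Introduction

A smoothing spline of order $2m$ can estimate a function and its derivatives at the best possible rate even when the function has only $k\le m$ derivatives. This was shown by Ragozin [10]. For equally spaced samples with uncorrelated errors of variance $\sigma^2$, and with $n\lambda^{1/2m}$ bounded below, he bounded the mean square error in the $j$th derivative by

$$P(\lambda+n^{-2m})^{(k-j)/m}|f|_k^2+Q\sigma^2n^{-1}\lambda^{-(2j+1)/2m}. \tag{1.1}$$

A suitable $\lambda$ then gives the rate $n^{-2(k-j)/(2k+1)}$, which no method can improve [15]. Since $k$ is rarely known, it is natural to take $m$ large, or to let the data choose it as in [17]. However, $P$ and $Q$ depend on $m$ in an unspecified way, and other analyses such as [6, 7, 12] also keep $m$ fixed. They do not say what a high order costs.

What is known for high orders concerns neighboring problems. The Lebesgue constants of cardinal spline interpolation on the whole line grow only like $\log m$ [13]. Orthogonal projections onto spline spaces admit error bounds which are explicit in the degree [14], and the sharp constants in the underlying inequalities on a half line are known [8]. For polynomials, which are the case $\lambda=\infty$, the $L_2$ projection loses powers of the degree when it is differentiated [4], and equally spaced sampling is exponentially unstable once the degree is much larger than $\sqrt n$ [1, 5, 9, 11]. We know of no bounds for spline smoothing on an interval which are sharp in $m$.

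In this paper the error is determined as a function of $m$, $n$ and $\lambda$ together. For samples at the points $i/n$, $0\le i\le n$, put

$$\Omega=\max\{m,\ \min(\lambda^{-1/2m},\pi n)\},\qquad L=m\Omega/n, \tag{1.2}$$

$$\Psi(\gamma)=\frac{R^2}{\Omega^{2(k-j)}}\bigl(1+m^{2j-1}e^{\gamma L}\bigr)+\frac{\sigma^2\Omega^{2j}}{n}\bigl(\Omega+m^{2j}e^{\gamma L}\bigr). \tag{1.3}$$

Our main result, Theorem 6.4, says that the largest mean square error $\mathcal E$ over the class $|f|_k\le R$ satisfies

$$c\,\Psi(c)\le\mathcal E\le C\,\Psi(C)$$

for all $0\le j<k\le m\le n$ and $0\le\lambda\le\infty$, with positive $c$ and $C$ depending only on $k$. Theorem 7.3 adds that the exponent is $\gamma=2/\pi+o(1)$ when $\Omega/m$ and $L/\log m$ are large.

For bounded $m$ this gives (1.1) with a matching lower bound. For growing $m$ the function and its derivatives behave quite differently. Specifically, let $R,\sigma>0$ be fixed and let $\lambda$ be chosen optimally. The function is estimated at the optimal rate if and only if $m=O(n^{1/(2k+1)})$. For $j\ge1$ the mean square error exceeds the optimal one by a factor of order at least $m^{(4j^2-1)/(2k+1)}$, and this is the exact factor for $m\le n^{1/(4jk+1)}$. With exact data and $m\to\infty$, $m\le\sqrt n$, interpolation loses a factor $e^{m+o(m)}$, whereas the best smoothing loses only a power of $m$.

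The proofs do not use eigenfunctions. They rest on the fact that smoothing commutes with differencing up to an operator of rank two, a counterpart of the commutator used in [4]. The size of this operator is found by a discrete dilation argument in the spirit of Rellich's identity. The exponent comes from Szegő's prediction argument [16] and from Butterworth's filters [3].

The plan is as follows. Section 2 fixes notation, and Section 3 relates discrete and continuous norms uniformly in $m$. Section 4 studies the addition of one sample point. Sections 5 and 6 treat exact and noisy data, and Section 7 finds the exponent.

## 2. Notation and Basic Properties of the Smoothing Operators

Write $|g|_{i,I}$ for the norm of $g^{(i)}$ in $L_2(I)$, omitting $I$ for the basic interval, and $\|y\|$ for the Euclidean norm. The smoothing spline $S_{n,\lambda,m}y$ is the minimizer in $W_2^m[0,1]$ of

$$\frac1n\sum_{i=0}^n\bigl(y_i-g(i/n)\bigr)^2+\lambda|g|_m^2 . \tag{2.1}$$

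Its limits at $\lambda=0$ and $\lambda=\infty$ are the natural spline interpolant and the least squares polynomial of degree less than $m$. By continuity it suffices to prove all estimates for $0<\lambda<\infty$. The data are $y_i=f(i/n)+\varepsilon_i$ with $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_l=\sigma^2\delta_{il}$, and

$$\mathcal E=\sup\{E|f-S_{n,\lambda,m}y|_j^2:\ f\in W_2^k[0,1],\ |f|_k\le R\}. \tag{2.2}$$

Throughout, $0\le j<k\le m\le n$.

We dilate so that the basic interval is $[0,n]$ and the nodes are integers. Put $\mu=\lambda n^{2m}$ and $\omega=\Omega/n$. Then

$$m/n\le\omega\le\pi,\qquad L=m\omega,\qquad \mu\ge\omega^{-2m}\ \text{ if }\omega<\pi. \tag{2.3}$$

Let $X$ be the space of functions on $\mathbb R$ with $g^{(m)}\in L_2(\mathbb R)$. Elements of $W_2^m[0,n]$ are continued into $X$ by their Taylor polynomials at the end points. Let $S_{a,b}y$ minimize $\sum_{i=a}^b(y_i-g(i))^2+\mu|g|_{m,\mathbb R}^2$ over $X$, and let $J_{a,b}(y)$ be the minimum. The minimizer is a polynomial of degree less than $m$ on each side of $[a,b]$. We write $S=S_{0,n}$ and $J=J_{0,n}$, and apply these to a function by applying them to its sample. With $\delta_i$ the unit vectors, set

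$$B=\sup_{|f|_k\le1}|f-Sf|_j,\qquad V=\sum_{i=0}^n|S\delta_i|_j^2 .$$

Then

$$\mathcal E=R^2n^{2(j-k)}B^2+\sigma^2n^{2j-1}V. \tag{2.4}$$

The matrix $A$ which takes $y$ to the sample of $Sy$ is symmetric, and $0\le A\le I$. With $\|g\|_\Delta^2=\sum_{i=0}^ng(i)^2$, the normal equations give (see [10, Sect. 4])

$$\|Sy\|_\Delta^2+\mu|Sy|_{m,\mathbb R}^2=\langle y,Ay\rangle,\quad J(y)=\langle y,(I-A)y\rangle,\quad |f-Sf|_{m,\mathbb R}\le|f|_{m,\mathbb R}. \tag{2.5}$$

The same holds for every $S_{a,b}$. We measure $g\in X$ by

$$P(g)=\omega^{-m}|g|_{m,\mathbb R},\qquad N(g)=\|g\|_\Delta+P(g),\qquad M(g)^2=|g|_0^2+P(g)^2 .$$

The positive constants $c,C$ depend only on $k$ and may change from line to line. The same dependence is allowed for a large $m_0>k$ and a small $\omega_0$, which will be adjusted finitely many times. We call $m\ge m_0$, $\omega\le\omega_0$ the *fine case*. Outside the fine case $m\le C(1+L)$.

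**Lemma 2.6.** *For all $y$ and all $f\in X$, $N(Sy)\le2\|y\|$ and $N(f-Sf)\le C^mP(f)$.*

*Proof.* If $\mu\ge\omega^{-2m}$, the first bound follows from (2.5). Otherwise $\omega=\pi$, and comparison with the cardinal series interpolating $y$ gives $|Sy|_{m,\mathbb R}\le\pi^m\|y\|$.

For the second bound, $P(f-Sf)\le P(f)$ by (2.5). If $\omega>m/n$, then $\mu\le\omega^{-2m}$, and so $\|f-Sf\|_\Delta^2\le J(f)\le P(f)^2$. If $\omega=m/n$, comparison with a Taylor polynomial gives $J(f)^{1/2}\le\sqrt{n+1}\,n^{m-1/2}|f|_m/(m-1)!\le C^mP(f)$. ∎

We shall also use the elementary inequality

$$\sum_{i\in\mathbb Z}v(i)^2\le|v|_{0,\mathbb R}^2+2|v|_{0,\mathbb R}|v|_{1,\mathbb R}, \tag{2.7}$$

and the notation $\tau g(x)=g(x-1)$, $\nabla g=g-\tau g$.

## 3. Relations Between Discrete and Continuous Norms

The estimates of this section hold for any $\omega\in[m/n,\pi]$. They reduce to polynomial inequalities on intervals of length $\ell=m/(8\omega)\le n/8$.

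Let $I$ be such an interval and $I^*$ the concentric interval of twice its length. Let $p$ be the Taylor polynomial of degree $m-1$ of $g\in X$ at the center. The remainder formula and $m^s/s!\le e^m$ give, for $i\le k$ and $i<m$,

$$\sqrt\ell\,\sup_{I^*}|(g-p)^{(i)}|+|g-p|_{i,I^*}\le C2^{-m}\omega^{i-m}|g|_{m,I^*}. \tag{3.1}$$

Every polynomial $p$ of degree less than $m$ satisfies

$$|p|_{i,I}\le\frac{(32L)^i}{i!}\,|p|_{0,I}\qquad\text{for all }i\ge0. \tag{3.2}$$

To see this, put $w_a=a+\frac12$. In the orthonormal Legendre basis on $[-1,1]$, differentiation has a strictly triangular matrix with entries between $0$ and $2\sqrt{w_aw_b}$. Since $\sum_{a<m}w_a=m^2/2$, its $i$th power has Hilbert–Schmidt norm at most $m^{2i}/(i-1)!$. Rescaling gives (3.2).

If $d_I$ denotes the distance to the ends of $I$, we also have, for $i\le k$,

$$|p^{(i)}(x)|\le C\min\bigl(L,\sqrt{L/d_I(x)}\bigr)^{i+1/2}|p|_{0,I},\qquad\int_Id_I\,(p')^2\le CL\,|p|_{0,I}^2. \tag{3.3}$$

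These follow from the Legendre expansion, the bounds for Jacobi polynomials in [16, Theorem 7.32.2], and Legendre's differential equation.

Let $d(x)=\min(x,n-x)$ and $q(x)=\omega+\min(L,\sqrt{L/d(x)})$.

**Lemma 3.4.** *For $g\in X$, $i\le k$ and $i<m$:*

(i) $|g|_i\le CL^iM(g)$.

(ii) $|g^{(i)}(x)|\le Cq(x)^{i+1/2}M(g)$ *on* $[0,n]$.

*If $m\ge m_0$, then also:*

(iii) $|g'/q|_0\le CM(g)$.

(iv) $|g|_{i,[-k,n]}+L^{-1/2}\sup_{[-1,n]}|g^{(i)}|\le Ce^{C\sqrt L}\bigl(|g|_{i,[0,n-1]}+2^{-m}\omega^iP(g)\bigr)$.

(v) $|g|_i\le Ce^{CL}\bigl(|\nabla^ig|_0+2^{-m}\omega^iP(g)\bigr)$.

*Proof.* Cover $[0,n]$ with bounded overlap by subintervals $I$ of length $\ell$, so that each $x$ lies in one with $d_I(x)\ge c\min(d(x),\ell)$. On each $I$ replace $g$ by $p$, using (3.1). Then (i)–(iii) follow from (3.2) and (3.3).

For (iv) cover $[0,n-1]$ instead. We may assume $\ell\ge2k$, so that translates of $I$ by at most $k$ stay in $I^*$. Taylor's series and (3.2) show that translation by $t$ has norm at most

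$$\sum_s(32L|t|)^s/s!^2\le e^{C\sqrt{L|t|}}$$

on the polynomials in $L_2(I)$. Apply this and (3.3) to $p^{(i)}$.

For (v), let $D=d/dx$. On polynomials $D^i=(D/(1-e^{-D}))^i\nabla^i$. The power series of $(z/(1-e^{-z}))^i$ has bounded coefficients, so (3.2) gives $|p|_{i,I}\le Ce^{32L}|\nabla^ip|_{0,I}$. Finally $|\nabla^i(g-p)|_{0,I}\le|g-p|_{i,I^*}$. ∎

We need the theorem of Coppersmith and Rivlin [5]: a polynomial of degree $s\le\nu$ which is bounded by one at $0,1,\dots,\nu$ is bounded by $Ce^{Cs^2/\nu}$ on $[0,\nu]$, with an absolute constant $C$.

**Theorem 3.5.** *For all $g\in X$,*

$$M(g)\le Ce^{CL}N(g). \tag{3.6}$$

*In the fine case there is a set $Z$, consisting of two intervals of length at most $C(1+L)$ at the ends of $[0,n]$, such that*

$$M(g)^2\le2N(g)^2+2|g|_{0,Z}^2. \tag{3.7}$$

*Proof.* In the fine case let $Z$ be the union of the cells $[i,i+1]$ which meet $\{d\le K(1+L)\}$. Off $Z$ we have $q\le\omega_0+K^{-1/2}$. On each cell $\int g^2\le g(i)^2+2\int|gg'|$. Hence Lemma 3.4(iii) gives

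$$\int_{[0,n]\setminus Z}g^2\le\|g\|_\Delta^2+C(\omega_0+K^{-1/2})M(g)^2 .$$

Choosing $K$ large and $\omega_0$ small gives (3.7).

After decreasing $\omega_0$, we have $\ell\ge2m$, and the left part of $Z$ lies in $[0,\lfloor\ell\rfloor]$. Since $m^2/\ell=8L$, the theorem of Coppersmith and Rivlin and (3.1) give $\sup_Z|g|\le Ce^{CL}N(g)$. This proves (3.6) in the fine case.

In general, apply the same theorem to Taylor polynomials on intervals of length $m$. This gives $|g|_0\le C^m(\|g\|_\Delta+|g|_m)$, and so $M(g)\le C^mN(g)$. Outside the fine case this is (3.6). ∎

In particular, by Lemma 2.6,

$$\Lambda:=\sup_{\|y\|=1}M(Sy)\le Ce^{CL}. \tag{3.8}$$

## 4. The Effect of One Additional Sample Point

Let $S^+=S_{-1,n}$, with matrix $A^+$, and let $S^-=S_{-1,n-1}$. Define

$$u_-=S^+\delta_{-1},\qquad u_+=S^+\delta_n,\qquad H=u_-(-1)=u_+(n),\qquad\Gamma=\frac1{1-H},$$

and the two prediction errors

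$$e_-(f)=f(-1)-Sf(-1),\qquad e_+(f)=f(n)-S^-f(n).$$

A new datum which lies on the old spline changes neither the spline nor the minimum. Hence $S^+f=Sf+e_-(f)u_-=S^-f+e_+(f)u_+$. By (2.5) also

$$J_{-1,n}(f)=J(f)+e_-(f)^2/\Gamma=J_{-1,n-1}(f)+e_+(f)^2/\Gamma. \tag{4.1}$$

Since $S\tau=\tau S^-$, we obtain the basic identity

$$\nabla Sf-S\nabla f=\tau w_f,\qquad w_f=e_-(f)u_--e_+(f)u_+ . \tag{4.2}$$

For $a\in\mathbb R^{n+1}$ put $b(a)=\sup\{|g(-1)-\sum a_ig(i)|:\ |g|_{m,\mathbb R}\le1\}$. Then

$$\kappa(\mu):=\Gamma-1=\sup_{g\in X}\frac{g(-1)^2}{\|g\|_\Delta^2+\mu|g|_{m,\mathbb R}^2}=\min_a\bigl(\|a\|^2+b(a)^2/\mu\bigr), \tag{4.3}$$

and the minimum is attained at the weights $a_\mu$ of the functional $y\mapsto Sy(-1)$.

Indeed, $H$ is the same supremum with $g(-1)^2$ added to the denominator, which gives the first equality. Let $h$ represent evaluation at $-1$ for the quadratic form in the denominator. Then $a_\mu$ is the sample of $h$, and $b(a_\mu)=\mu|h|_{m,\mathbb R}$. So $a_\mu$ gives the value $h(-1)$, which is the supremum. By Cauchy–Schwarz no $a$ gives less.

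**Proposition 4.4.** *Let $\nu=\min(\mu^{-1/2m},\pi)$. Then $\Gamma\ge e^{2m\nu/\pi}$ and $\Gamma\ge e^{L/3}$, so that $H\ge c\min(L,1)$. If $m\ge m_0$ and $\mu\ge\omega^{-2m}$, then $H\le\kappa(\mu)\le CLe^{CL}$.*

*Proof.* Let $U(\theta)=1-\sum_la_le^{i(l+1)\theta}$ with $a=a_\mu$. Plancherel's theorem gives $b(a)^2=(2\pi)^{-1}\int_{\mathbb R}|U|^2\theta^{-2m}d\theta$. By Jensen's inequality and $\int_{-\pi}^\pi\log|U|\ge0$,

$$\Gamma\ge\frac1{2\pi}\int_{-\pi}^{\pi}|U|^2\max(1,\nu/|\theta|)^{2m}\,d\theta\ge e^{2m\nu/\pi}.$$

Next restrict the supremum in (4.3) to polynomials. The end point values of the discrete Chebyshev polynomials [16, Sect. 2.8] give

$$\Gamma\ge\prod_{i=1}^m\frac{n+1+i}{n+2-i}\ge e^{m^2/3n}.$$

Since $\omega=\max(\nu,m/n)$, it follows that $\Gamma\ge e^{L/3}$. The upper bound follows from (4.3), Lemma 3.4(iv) and (3.6). ∎

The next two propositions determine the size of the prediction errors.

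**Proposition 4.5.** *If $|v|_{0,\mathbb R}\le1$ and $|v|_{1,\mathbb R}\le\omega$, then $e_\pm(v)^2\le C\Gamma\omega$.*

*Proof.* By (4.1), translation and reflection, it suffices to show that $J_{0,n+1}(v)-J(v)\le C\omega$. Let $g=Sv$, $r=v-g$ and $t(x)=x/(n+1)$. We test the larger problem with

$$\tilde g=(1-t)g+t\,\tau g,$$

which stretches $g$ by one node. We have

$$v-\tilde g=\{(1-t)r+t\,\tau r\}+t\nabla v,$$

$$\tilde g^{(m)}=\{(1-t)g^{(m)}+t\,\tau g^{(m)}\}-\frac m{n+1}\nabla g^{(m-1)}.$$

By convexity, the squares of the first bracket at $0,\dots,n+1$ sum to at most $(1+\frac1{n+1})\|r\|_\Delta^2$. Since $g^{(m)}$ is supported in $[0,n]$, the square integral of the second bracket is likewise at most $(1+\frac1{n+1})|g|_m^2$. Also $\sum_i(\nabla v(i))^2\le\omega^2$ and $|\nabla g^{(m-1)}|_{0,\mathbb R}\le|g|_m$. Therefore

$$J_{0,n+1}(v)^{1/2}\le\Bigl(1+\frac{m+1}{n+1}\Bigr)J(v)^{1/2}+\omega .$$

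Now $J(v)\le C$ by (2.7), and $m/n\le\omega\le\pi$. ∎

**Proposition 4.6.** *In the fine case there is a smooth $f$ with $|f|_{i,\mathbb R}\le C\omega^i$ for $0\le i\le k+1$ and*

$$|e_-(f)|-|e_+(f)|\ge c\sqrt{\Gamma\omega}.$$

*Proof.* Fix $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[\frac14,\frac34]$. Let $t=\lfloor1/(150\omega)\rfloor\ge4$ and $\varphi_s(x)=\chi((x-s)/t)$ for $s\in\mathbb Z$. We first find $s_0$ with $J(\varphi_{s_0})\ge ct$.

Split the nodes into at most $n/\ell+1$ blocks of diameter at most $\ell$. Let $W$ be the space of vectors which are polynomials of degree less than $m$ on each block, so that $\dim W\le9\Omega$. If $y\perp W$, then (3.1) and Lemma 2.6 give $\langle y,Ay\rangle\le C2^{-m}\|y\|^2$. Hence $J(y)\ge\frac34\|y\|^2$ for such $y$.

At least $150\Omega-1$ of the $\varphi_s$ have disjoint supports in $[0,n]$. By averaging, the sample of one of them has a projection on $W$ of at most a quarter of its length. Since $J^{1/2}$ is a seminorm dominated by the Euclidean norm, this one satisfies $J(\varphi_{s_0})\ge\frac14\|\varphi_{s_0}\|_\Delta^2\ge ct$.

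Put $\alpha_s=e_-(\varphi_s)$ and $\beta_s=e_+(\varphi_s)$ for $s<s_0$. Only finitely many are nonzero. As $J_{-1,n-1}(\varphi_s)=J(\varphi_{s+1})$, formula (4.1) gives $\alpha_s^2-\beta_s^2=\Gamma(J(\varphi_{s+1})-J(\varphi_s))$. Summing,

$$\|\alpha\|^2-\|\beta\|^2=\Gamma J(\varphi_{s_0})\ge c\Gamma t .$$

Let $f=\sum\alpha_s\varphi_s/(t\|\alpha\|)$. Each point lies in at most $t$ supports, so $|f|_{i,\mathbb R}\le Ct^{-i}$. We have $e_-(f)=\|\alpha\|/t$ and $|e_+(f)|\le\|\beta\|/t$. Proposition 4.5 gives $\|\alpha\|\le Ct\sqrt{\Gamma\omega}$. Thus

$$|e_-(f)|-|e_+(f)|\ge\frac{\|\alpha\|^2-\|\beta\|^2}{2t\|\alpha\|}\ge c\sqrt{\Gamma\omega}.\qquad∎$$

A large value just outside the interval forces large derivatives inside it.

**Lemma 4.7.** *Let $i\le k$ and $\eta>0$. Suppose $N(g)\le1$ and $g(-1)^2\ge\eta\min(L,1)$. Then for $m\ge m_0$*

$$|g|_{i,[0,n-1]}\ge c\,|g(-1)|\,L^{i-1/2}e^{-C\sqrt L},$$

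*where $c$ and $m_0$ may also depend on $\eta$.*

*Proof.* Let $s=\lceil K/\min(L,1)\rceil$ with $K\ge k$. Since $L\ge m^2/n$, we have $s\le n$ for large $m$. Put $G=\sup_{[-1,s]}|g^{(i)}|$.

If $i\ge1$, then on $[-1,s]$ the function $g$ is within $G(s+1)^i$ of a polynomial of degree less than $i$. The value of such a polynomial at $-1$ is at most $C$ times its root mean square over $0,\dots,s$. Hence

$$|g(-1)|\le Cs^{-1/2}+CGs^i .$$

For large $K$ this gives $G\ge c|g(-1)|\min(L,1)^i$, which is trivially true for $i=0$ as well. Lemma 3.4(iv) now yields

$$|g|_{i,[0,n-1]}+2^{-m}\omega^i\ge c|g(-1)|L^{i-1/2}e^{-C\sqrt L}.$$

The right side is at least $c\omega^ie^{-C\sqrt m}$, so the term $2^{-m}\omega^i$ can be absorbed for large $m$. ∎

**Proposition 4.8.** *Let $\Theta=\sup_{\|y\|=1}|Sy|_j$. If $m\ge m_0$, then*

$$\Theta\ge c\|a_\mu\|L^{j-1/2}e^{-C\sqrt L}\ge cL^je^{cL}. \tag{4.9}$$

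*Proof.* Let $\mu_0=\max(\mu,\pi^{-2m})$. It has the same $\omega$ as $\mu$, and $\mu_0\ge\omega^{-2m}$. Comparing the minimum problems (4.3) for $\mu$ and $\mu_0$ gives $b(a_\mu)^2\le b(a_{\mu_0})^2\le\mu_0\kappa(\mu_0)$. Using $a_\mu$ in the problem for $K^{2m}\mu_0$, where $K>1$, we get

$$\|a_\mu\|^2\ge\kappa(K^{2m}\mu_0)-K^{-2m}\kappa(\mu_0). \tag{4.10}$$

By Proposition 4.4 the right side is at least $e^{L/3K}-1-CK^{-2m}Le^{CL}$. Since $L\le\pi m$, a large fixed $K$ gives $\|a_\mu\|^2\ge cLe^{cL}$. Apply Lemma 4.7 to $g=Sy$ with $y=a_\mu/(2\|a_\mu\|)$, for which $g(-1)=\|a_\mu\|/2$. ∎

## 5. Error Bounds for Exact Data

**Theorem 5.1.** *For all $0\le j<k\le m\le n$ and all $\mu$,*

$$c\,\omega^{2(j-k)}(1+m^{2j-1}e^{cL})\le B^2\le C\omega^{2(j-k)}(1+m^{2j-1}e^{CL}).$$

*Proof of the upper bound.* Let $|f|_k\le1$, and continue $f$ with $f^{(k)}=0$ outside $[0,n]$. Cut the Fourier transform of $f^{(k)}$ at frequency $\epsilon\omega$, where $\epsilon\le1$. This gives $f=f_1+(\epsilon\omega)^{-k}v$ with

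$$|f_1|_{m,\mathbb R}\le(\epsilon\omega)^{m-k},\qquad|v|_{i,\mathbb R}\le\omega^i\quad(0\le i\le k).$$

By Lemmas 2.6 and 3.4(i), (3.6) and $L\le\pi m$,

$$|f_1-Sf_1|_j\le C^m\epsilon^{m-k}\omega^{j-k}\le C\omega^{j-k}$$

for a small fixed $\epsilon$. It remains to estimate $g=Sv$.

From (2.7) we have $N(g)\le C$ and $M(g)\le C\Lambda$. So Lemma 3.4(i) gives

$$B\le C\omega^{j-k}(1+m^j\Lambda). \tag{5.2}$$

Outside the fine case this suffices, by (3.8). In the fine case we must gain a factor $\sqrt m$. We claim that

$$|g|_i\le C\omega^im^{i-1/2}e^{CL}\qquad(1\le i\le k). \tag{5.3}$$

Iteration of (4.2) gives

$$\nabla^ig=S\nabla^iv+\sum_{l=0}^{i-1}\nabla^{i-1-l}\tau\bigl(e_-(\nabla^lv)u_--e_+(\nabla^lv)u_+\bigr).$$

Since $\|\nabla^iv\|_\Delta\le|v|_{i,\mathbb R}$, the first term has $L_2$ norm at most $\Lambda\omega^i$. Propositions 4.4 and 4.5 give

$$|e_\pm(\nabla^lv)|\le C\omega^{l+1/2}e^{CL}.$$

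By (2.5), $N(u_\pm)^2\le2H\le CLe^{CL}$. Hence (3.6) and Lemma 3.4(i), (iv) give

$$|\nabla^s\tau u_\pm|_0\le|u_\pm|_{s,[-k,n]}\le CL^{s+1/2}e^{CL}\qquad(s<k).$$

The $l$th term of the sum therefore has norm at most

$$C\omega^{l+1/2}L^{i-l-1/2}e^{CL}=C\omega^im^{i-l-1/2}e^{CL}.$$

Lemma 3.4(v) now proves (5.3), and with it the upper bound for $j\ge1$.

For $j=0$ we use (3.7). We have $|g(-1)|\le|v(-1)|+|e_-(v)|\le C\sqrt\omega\,e^{CL}$. By (5.3) and Lemma 3.4(iv), $|g|_{1,[-1,n]}\le C\sqrt{\omega L}\,e^{CL}$. Integrating $g'$ gives $|g|\le C\sqrt\omega\,e^{CL}$ on the left part of $Z$, and by reflection on all of $Z$. Since $\omega=L/m$, it follows that $|g|_0^2\le C(1+e^{CL}/m)$.

*Proof of the lower bound.* We first show that

$$B\ge c\,\omega^{j-k}. \tag{5.4}$$

With $\chi$ as in Proposition 4.6 and $K\ge2$, put $t=1/(K\omega)$, $\varphi(x)=\chi^{(k)}(x/t)$, and

$$\psi(x)=\sum_{i=0}^m(-1)^i\binom mi\varphi(x-it).$$

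The terms have disjoint supports in $[0,n]$. Moving the $m$th difference onto $S\psi$ and using Lemma 2.6 and (2.7), we find

$$\Bigl|\int\psi\,S\psi\Bigr|\le|\varphi|_0\,t^m|S\psi|_m\le CK^{1/2-m}|\psi|_0^2 .$$

For a large fixed $K$, therefore, $\int\psi(\psi-S\psi)\ge\frac12|\psi|_0^2$. Integrating by parts $j$ times gives $|\psi-S\psi|_j\ge ct^{-j}|\psi|_0$. Since $|\psi|_k\le Ct^{-k}|\psi|_0$, this proves (5.4). It also proves the theorem for $m<m_0$.

Suppose next that $m\ge m_0$ and $\omega>\omega_0$. Every $y$ is the sample of a function with $|f|_j+|f|_k\le C\|y\|$. Hence $\Theta\le C(B+1)\le CB$. As $L\ge\omega_0m$, the bound follows from (4.9).

In the fine case we prove that

$$B\ge c\,\omega^{j-k}m^{j-1/2}\,\Gamma^{1/2}e^{-C\sqrt L}. \tag{5.5}$$

This suffices because $\Gamma\ge e^{L/3}$. Take $f$ from Proposition 4.6 and put $B_1=B\omega^k$. Then $|f-Sf|_j\le CB_1$, and $B_1\ge c\omega^j$ by (5.4).

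If $j=0$, Lemma 3.4(iv) and $|f(-1)|\le C\sqrt\omega$ give

$$c\sqrt{\Gamma\omega}\le|f(-1)|+|Sf(-1)|\le C\sqrt L\,e^{C\sqrt L}B_1,$$

which is (5.5).

Let $j\ge1$, and put $r=\nabla f-S\nabla f$. Then $\|r\|_\Delta\le C\omega$ and $|r|_j\le C\omega B_1$. The fixed order inequalities [10, Theorem 3.2 and Lemma 3.9] give

$$|r|_{j-1}\le C(t^{1-j}\|r\|_\Delta+t|r|_j)\qquad(1\le t\le n).$$

With $t=1/\omega$ we get $|r|_{j-1}\le CB_1$. By (4.2), $\tau w_f=r-\nabla(f-Sf)$. Hence

$$|w_f|_{j-1,[0,n-1]}\le CB_1 .$$

On the other hand $|u_+(-1)|\le H$, because $A^+$ is positive semidefinite. So Propositions 4.5 and 4.6 and (2.5) give

$$|w_f(-1)|\ge cH\sqrt{\Gamma\omega},\qquad N(w_f)\le C\sqrt{H\Gamma\omega}.$$

Since $H\ge c\min(L,1)$, Lemma 4.7 applies to $w_f/N(w_f)$. It yields

$$B_1\ge cH\sqrt{\Gamma\omega}\,L^{j-3/2}e^{-C\sqrt L}\ge c\sqrt{\Gamma\omega}\,L^{j-1/2}e^{-C\sqrt L}.$$

This is (5.5). ∎

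On $[0,1]$ the theorem gives the best accuracy which smoothing can extract from exact data.

**Corollary 5.6.** *Let $\sigma=0$, $R=1$ and $\max(k,2)\le m\le\sqrt n$. Then, with constants depending only on $k$,*

$$\inf_\lambda\mathcal E^{1/2}\asymp\Bigl(\frac m{n\log m}\Bigr)^k\quad(j=0),\qquad\inf_\lambda\mathcal E^{1/2}\asymp m^{k-1/2}n^{j-k}\quad(j\ge1).$$

*Proof.* Substitute $\Omega=nL/m$ in (2.4) and Theorem 5.1. As $\lambda$ varies, $L$ ranges over $[m^2/n,\pi m]$. For $j=0$ the minimum of $L^{-2k}(1+e^{\gamma L}/m)$ has order $(\log m)^{-2k}$ for every fixed $\gamma>0$. For $j\ge1$ the minimum of $L^{2(j-k)}e^{\gamma L}$ has order one. ∎

## 6. Error Bounds for Inexact Data

By (2.4) it remains to estimate $V$, which is the squared Hilbert–Schmidt norm of $y\mapsto(Sy)^{(j)}$. The point of the next result is that the exponential factor does not multiply the first term.

**Theorem 6.1.** *For all $0\le j<k\le m\le n$ and all $\mu$,*

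$$c(\Omega\omega^{2j}+L^{2j}e^{cL})\le V\le C(\Omega\omega^{2j}+L^{2j}e^{CL}).$$

*Proof.* We first find a nonnegative quadratic form $Q$ with

$$M(Sy)^2\le C\|y\|^2+Q(y),\qquad\operatorname{tr}Q\le C(1+L)^2\Lambda^2. \tag{6.2}$$

In the fine case take $Q(y)=2|Sy|_{0,Z}^2$ and use (3.7). Its trace is $2\int_Z\sup_{\|y\|=1}Sy(x)^2dx$, which is bounded as required by Lemma 3.4(ii).

Otherwise let $Y$ be the space of those $y$ for which $g=Sy$ vanishes outside $[0,n]$. It has codimension at most $2m\le C(1+L)$. For such $g$,

$$|g|_0^2\le C(\|g\|_\Delta^2+\pi^{-2m}|g|_m^2)\le C\|y\|^2 .$$

Indeed, frequencies $|\xi|\ge\pi$ are controlled by the second term. For $|\xi|<\pi$, Poisson's formula writes $\hat g(\xi)$ as the Fourier series of the sample minus $\sum_{l\ne0}\hat g(\xi+2\pi l)$, and Cauchy–Schwarz applies to the last sum. Thus (6.2) holds with $Q(y)=2\Lambda^2\operatorname{dist}(y,Y)^2$.

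Give $X$ the Hilbert norm $M$, and let $D:X\to L_2[0,n]$ be $j$-fold differentiation. By Lemma 3.4(i), (ii),

$$\|D\|^2\le CL^{2j},\qquad\|D\|_{HS}^2\le C\int_0^nq^{2j+1}\le C(\Omega\omega^{2j}+L^{2j}).$$

For $j=0$ we have used $\sqrt{nL}\le\Omega$. Let $S=U(S^*S)^{1/2}$ be the polar decomposition of $S:\mathbb R^{n+1}\to X$. Then $V=\operatorname{tr}(U^*D^*DU\,S^*S)$, and (6.2) gives

$$V\le C\|D\|_{HS}^2+\|D\|^2\operatorname{tr}Q\le C\Omega\omega^{2j}+CL^{2j}\bigl(1+(1+L)^2\Lambda^2\bigr). \tag{6.3}$$

The upper bound follows from (3.8).

For the lower bound let $f_s(x)=\sqrt{2/n}\cos(\pi sx/n)$, for integers $\epsilon\Omega\le s\le2\epsilon\Omega$. Lemmas 2.6 and 3.4(i) and (3.6) give

$$|f_s-Sf_s|_j\le C^m(2\pi\epsilon)^{m-j}|f_s|_j\le\tfrac12|f_s|_j$$

for a small fixed $\epsilon$, since $m-j\ge m/k$. The samples of the $f_s$ are orthonormal for the trapezoidal weights. Hence

$$2V\ge\sum_s|Sf_s|_j^2\ge c\Omega\omega^{2j},$$

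provided $\epsilon\Omega\ge1$. If $\epsilon\Omega<1$, the identity $Sx^j=x^j$ gives $V\ge cn^{-2j}\ge c\Omega\omega^{2j}$.

This also bounds the term $L^{2j}e^{cL}$ when $m<m_0$. When $m\ge m_0$, use $V\ge\Theta^2$ and (4.9). ∎

Substituting Theorems 5.1 and 6.1 in (2.4) gives the main result.

**Theorem 6.4.** *For each $k\ge1$ there are constants $c,C>0$ with the following property. Let $0\le j<k\le m\le n$, $0\le\lambda\le\infty$ and $R,\sigma\ge0$. Suppose the samples are taken at the points $i/n$, $0\le i\le n$, with uncorrelated errors of mean zero and variance $\sigma^2$. Then the worst case error* (2.2) *satisfies*

$$c\,\Psi(c)\le\mathcal E\le C\,\Psi(C),$$

*where $\Psi$ is given by* (1.2) *and* (1.3).

**Corollary 6.5.** *Fix $k$ and $R,\sigma>0$, and let $k\le m=m(n)\le n$. Constants may now depend on $R$ and $\sigma$.*

(i) *For $j=0$, $\inf_\lambda\mathcal E=O(n^{-2k/(2k+1)})$ if and only if $m=O(n^{1/(2k+1)})$.*

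(ii) *For $1\le j<k$,*

$$\inf_\lambda\mathcal E\ge c\,m^{(4j^2-1)/(2k+1)}\,n^{-2(k-j)/(2k+1)},$$

*and the reverse inequality holds, with another constant, if $m^{4jk+1}\le n$. In particular, the rate $n^{-2(k-j)/(2k+1)}$ is attained if and only if $m$ is bounded.*

*Proof.* Each $\Omega\in[m,\pi n]$ arises from $\lambda=\Omega^{-2m}$.

In (i), necessity follows from $\mathcal E\ge c\Omega/n\ge cm/n$. For sufficiency take $\Omega=\max(m,n^{1/(2k+1)})$, for which $L\to0$.

In (ii), $\mathcal E\ge c(m^{2j-1}\Omega^{2(j-k)}+\Omega^{2j+1}/n)$. The two terms balance at $\Omega^{2k+1}=nm^{2j-1}$, which gives the lower bound. If $m^{4jk+1}\le n$, this $\Omega$ satisfies $m^{2j}\le\Omega\le n^{1/2k}$. Then $L\le1$, and the remaining terms of $\Psi$ are of no larger order. ∎

## 7. The Exponent in the Runge Phenomenon

We finish by showing that the exponent $2/\pi$ of Proposition 4.4 is the true one when $m$ is small compared with $\Omega$. This requires a sharp form of (3.6).

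**Proposition 7.1.** *For each $\eta>0$ there is a $T$ such that, if $m\ge2$, $\Omega\ge Tm$ and $L\ge T\log m$, then*

$$M(g)^2+g(-1)^2\le e^{(2/\pi+\eta)L}N(g)^2\qquad\text{for all }g\in X.$$

*Proof.* We construct a formula which predicts $g(-t)$, $0<t<1$, from $g(0),g(1),\dots$. Fix an integer $p$ and let

$$z_l=\omega e^{i\pi(2l-1-p)/2p}\quad(1\le l\le p),\qquad Q_0(z)=\prod_{l=1}^p(1-e^{-z_l}z).$$

With $\rho=\sin(\pi/2p)$ we have

$$\operatorname{Re}z_l\ge\rho\omega,\qquad\sum z_l=\omega/\rho,\qquad\prod(\theta^2+z_l^2)=\theta^{2p}+\omega^{2p}.$$

The product formula for $\cosh z-\cos\theta$ therefore gives

$$|Q_0(e^{i\theta})|^2=e^{-\omega/\rho}\,|1-e^{i\theta}|^{2p}\prod_{s\in\mathbb Z}\Bigl(1+\frac{\omega^{2p}}{(\theta+2\pi s)^{2p}}\Bigr).$$

Put $\nu=\lceil m/p\rceil$, $Q=Q_0^\nu$, $U(z)=(1-z)^{p\nu}/Q(z)$ and $G^2=e^{\nu\omega/\rho}$. Then

$$|U(e^{i\theta})|\le G\min(1,|\theta|/\omega)^m\qquad(|\theta|\le\pi). \tag{7.2}$$

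Since $p\rho\to\pi/2$, we can fix $p$ so that $G^2\le Ce^{(2/\pi+\eta/2)L}$. In the rest of this proof constants may depend on $\eta$.

For $z\notin(-\infty,0]$ define

$$W(z)=\frac{\sin\pi t}\pi\int_0^\infty\frac{r^{-t}\,Q(-r)}{(1+r)^{p\nu}(z+r)}\,dr,\qquad F(z)=z^{-t}-U(z)W(z).$$

Because $|Q(-r)|\le(1+r)^{p\nu}$, we have $|W(z)|\le C(1+|\log(\pi-|\arg z|)|)$ for $1\le|z|\le e^\pi$, uniformly in $t$.

Now $z^{-t}=\pi^{-1}\sin\pi t\int_0^\infty r^{-t}(z+r)^{-1}dr$, and $Q(z)(1+r)^{p\nu}-Q(-r)(1-z)^{p\nu}$ is divisible by $z+r$. Hence $QF$ is a polynomial, and $F(z)=\sum_{s\ge0}a_sz^s$ for $|z|<e^{\rho\omega}$. By (7.2), $\sum a_s^2\le CG^2$. On the circle $|z|=e^{\rho\omega/2}$ each quotient $(1-z)/(1-e^{-z_l}z)$ is bounded by $C$. So Cauchy's estimate gives

$$|a_s|\le C^me^{-\rho\omega s/2}.$$

The functional $g\mapsto g(-t)-\sum a_sg(s)$ has the symbol $e^{-it\xi}-F(e^{i\xi})$. This equals $U(e^{i\xi})W(e^{i\xi})$ for $|\xi|<\pi$, so the functional annihilates polynomials of degree less than $m$. Its Peano kernel has squared norm

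$$\frac1{2\pi}\int_{\mathbb R}|e^{-it\xi}-F(e^{i\xi})|^2\,\xi^{-2m}\,d\xi\le CG^2\omega^{-2m}.$$

Here we used (7.2) for $|\xi|<\pi$, and periodicity of $F$ together with $\omega\le\pi$ elsewhere. It follows that

$$|g(-t)|\le CG\,N(g)+\sum_{s>n/4}|a_s||g(s)|.$$

To bound the last sum, expand $g$ at the center of $I=[0,\ell]$. By (3.1), (3.6) and Lemma 3.4(ii), the Taylor polynomial is at most $C^mN(g)$ on $I$. Chebyshev's growth inequality and the remainder formula then give $|g(s)|\le(Cs\omega/m)^mN(g)$ for $s>n/4$. If $n\ge T_1m/\omega$ with $T_1$ large, the sum is at most $C\omega^{-1}e^{-m}N(g)$. This is at most $CN(g)$, since $\omega^{-1}=m/L\le m$.

The same argument applies from any node in the left half of the interval, and by reflection in the right half. By continuity,

$$\sup_{[-1,n]}|g|\le CG\,N(g)\qquad\text{if }n\ge T_1m/\omega .$$

Finally cover $[0,n]$, with bounded overlap, by subintervals with integer ends and length $\lceil T_1m/\omega\rceil\le Cm^2$. Apply the last bound to the restriction of $g$ to each, and sum. This gives $M(g)^2+g(-1)^2\le Cm^2G^2N(g)^2$. For large $T$ the extra factors are absorbed by $e^{\eta L/2}$. ∎

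**Theorem 7.3.** *For each $k$ and $\eta>0$ there are $T,c,C>0$ such that, in the setting of Theorem* 6.4,

$$c\,\Psi(2/\pi-\eta)\le\mathcal E\le C\,\Psi(2/\pi+\eta)$$

*whenever $m\ge2$, $\Omega\ge Tm$ and $L\ge T\log m$.*

*Proof.* For large $T$ the hypotheses force $m\ge m_0$ and $\omega=\min(\mu^{-1/2m},\pi)$. They also make $e^{C\sqrt L}$ and fixed powers of $m$ smaller than any prescribed positive power of $e^L$.

Apply Proposition 7.1 with a small $\eta'<\eta$. It gives $\Lambda^2\le4e^{(2/\pi+\eta')L}$, and the upper bound follows from (5.2) and (6.3).

For the lower bound use (4.10) with $K$ slightly larger than one. Propositions 4.4 and 7.1, (4.3) and $m\ge L/\pi$ give

$$\|a_\mu\|^2\ge e^{2L/\pi K}-1-2\exp\Bigl(\frac{2L}\pi(1-\log K)+\eta'L\Bigr).$$

Since $1-\log K<1/K$, the right side is at least $\frac12e^{2L/\pi K}$ when $\eta'$ is small and $T$ is large. By (4.9), this gives the required exponential term in $V\ge\Theta^2$. It also gives the one in $B^2$ when $\omega>\omega_0$, where $B\ge c\Theta$. When $\omega\le\omega_0$, use (5.5) and $\Gamma\ge e^{2L/\pi}$. The other terms of $\Psi$ are covered by Theorem 6.4. ∎

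For interpolation $\Omega=\pi n$ and $L=\pi m$, so we have the following.

**Corollary 7.4.** *Fix $0\le j<k$, and let $m\to\infty$ with $m=o(n)$. Then natural spline interpolation of order $2m$ at the points $i/n$, $0\le i\le n$, satisfies*

$$\sup_{|f|_k\le1}|f-S_{n,0,m}f|_j=n^{j-k}e^{m+o(m)} .$$

*Remark.* Equal spacing is essential to (4.2), and we make no claim for other partitions. Outside the range of Theorem 7.3, in particular when $\Omega$ is comparable to $m$, the exponent has been determined only up to a constant factor.
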